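# Budget Commitment in the Multi-dimensional Network Security Game: How much of a leader's utility can one number buy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Lui observed that an attacker who battles a defender on $N$ parallel targets may be better off with a smaller budget. We ask how much this self-restraint is worth. We compare an attacker who publicly caps only his total spending with a Stackelberg leader who commits to his spending on every target. Unit costs are positive, the defender's resource limit is arbitrary, and the attacker may choose any cap. In the strictly concave product-form model, the worst-case ratio of the two utilities depends on the relative ineffectiveness of defence (RID). The ratio is exactly the harmonic number $H_N$ when RID is nondecreasing, and exactly $N$ when RID is nonincreasing and unbounded. For every monotone RID we determine it up to an absolute constant factor. In the proportion-form model, the worst case over all concave efficiencies is exactly $H_N$ for $N\ge2$ and $32/27$ for $N=1$. If the attacker also has an exogenous resource limit, each upper bound grows by at most one.

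## I. Introduction

A larger attack provokes a larger defence, and the resulting arms race can cost the attacker more than it earns him. Xu and Lui [1] exhibited this effect in a game where two players spread costly, limited resources over targets of different values. They studied two breaching models, the product-form and the proportion-form. In both, raising the attacker's resource limit can lower his equilibrium utility.

A limit that helps its owner is a commitment device, though a crude one. A Stackelberg leader fixes $N$ numbers, one for each target. A limit fixes only their sum, and the simultaneous game then decides how that sum is divided. A limit that is tight enough to calm the defender on one target may therefore starve the attack on another. We study two questions: *1) What fraction of the leader's utility can be secured by committing to the total alone? 2) Which property of the defence determines this fraction?*

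For the product-form model, the relevant property is the *relative ineffectiveness of defence* (RID). It was introduced in [1] for a different purpose, namely to decide whether the attacker confronts or avoids the valuable targets. We show that it separates a logarithmic loss from a linear one. For the proportion-form model, the loss is at most logarithmic with no condition of this kind.

Let $H_N=1+\frac12+\dots+\frac1N$. Let $\Gamma_N$ be the worst ratio of the leader's utility to the utility under the best cap, when the efficiency functions are fixed and any cap is available. Under the assumptions of Section II, our contributions are the following.

- In the product-form model, $\Gamma_N=H_N$ for every pair of efficiencies with nondecreasing RID. No pair of efficiencies has a smaller $\Gamma_N$.

- In the same model, $\Gamma_N=N$ if RID is nonincreasing and unbounded. For monotone RID, $\Gamma_N=\Theta(\min\{N,K+\log N\})$, where $K$ is the largest factor by which $|\mathrm{RID}|$ grows.

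- In the proportion-form model, the supremum of $\Gamma_N$ over the efficiencies is $H_N$ for $N\geq2$ and $32/27$ for $N=1$.

- All these bounds allow an arbitrary limit for the defender. An exogenous limit for the attacker adds at most one to the upper bounds.

Section II sets up the game and reduces the problem to the case of unlimited resources. Sections III and IV treat the two breaching models. Section V discusses earlier work, and Section VI concludes. The proofs are collected in the supplement.

## II. Game Model and Basic Properties

### A. Motivation

*A total is easier to observe than an allocation.* A defender may be able to estimate the size of a botnet without knowing which servers it will hit. An attacker can then make a small total credible even when he cannot make a particular allocation credible.

*A total acts on all targets through one price.* A binding limit raises the attacker's shadow price equally on every target, whereas a leader can use a different price on each. Our comparison measures the loss from using a single price.

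### B. Models

We use the game of [1]. An attacker $\mathcal A$ and a defender $\mathcal D$ compete on targets with weights $w_1\ge\dots\ge w_N>0$. They choose $\mathbf x,\mathbf y\in[0,\infty)^N$ subject to $|\mathbf x|\le X$ and $|\mathbf y|\le Y$, where $|\cdot|$ is the sum of the coordinates and $X,Y\in(0,\infty]$. The unit costs are $c,\hat c>0$. With $L(\mathbf x,\mathbf y)=\sum_i w_i\,p(x_i,y_i)$, the utilities are

$$U_{\mathcal A}=L-c|\mathbf x|,\qquad U_{\mathcal D}=-L-\hat c|\mathbf y|. \tag{1}$$

We call this game $\mathbf G(X,Y)$. The breaching probability $p$ is built from an attack efficiency $f$ and a defence efficiency $g$ in one of two ways.

- *Product-form model:* $p=f(x)q(y)$, where $q=1-g$. Both $f$ and $q$ are $C^1$ maps from $[0,\infty)$ to $[0,1]$. The function $f$ is strictly increasing and strictly concave, with $f(0)=0$. The function $q$ is convex, with $q(0)=1$ and $q(\infty)=0$, and it is strictly convex on the interval $I=\{y:q(y)>0\}$.

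- *Proportion-form model:* $p=f(x)/(f(x)+g(y))$, with $p(0,0)=0$. Both $f$ and $g$ are continuous, concave and strictly increasing on $[0,\infty)$, are $C^1$ on $(0,\infty)$, and vanish at $0$.

By Lemma 2 below, the Nash equilibrium (NE) and the defender's best response $\mathrm{BR}(\mathbf x)$ are unique. Let $X_{\mathcal A}$ and $Y_{\mathcal D}$ be the players' exogenous limits, and let $V(X)$ be the attacker's utility at the NE of $\mathbf G(X,Y_{\mathcal D})$.

**Definition 1.** The *value of a cap* and the *value of leadership* are

$$\mathrm{CAP}=\sup_{0<X\le X_{\mathcal A}}V(X),\qquad \mathrm{LEAD}=\sup_{|\mathbf x|\le X_{\mathcal A}}U_{\mathcal A}(\mathbf x,\mathrm{BR}(\mathbf x)). \tag{2}$$

A leader can copy any NE, so $0\le \mathrm{CAP}\le\mathrm{LEAD}$.

**Definition 2.** Fix a breaching model and its efficiencies. Then $\Gamma_N$ is the least number such that $\mathrm{LEAD}\le\Gamma_N\,\mathrm{CAP}$ in every game with $N$ targets and $X_{\mathcal A}=\infty$, whatever the weights, the unit costs and $Y_{\mathcal D}$.

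Write $W=\sum_iw_i$. The attacker never gains by spending more than $W/c$, so any $X_{\mathcal A}\ge W/c$ is equivalent to $X_{\mathcal A}=\infty$.

### C. Prices and Resource Limits

The next two lemmas restate the equilibrium theory of [1] in the form we need. We prove them because we allow infinite limits, and because the proportion-form $p$ is discontinuous at the origin.

**Lemma 1.** *For $w,\alpha,\beta>0$, the function $wp(x,y)-\alpha x+\beta y$ has a unique saddle point on $[0,\infty)^2$, maximal in $x$ and minimal in $y$. This point is continuous in $(\alpha,\beta)$, its coordinate $x$ is nonincreasing in $\alpha$, and it satisfies $\alpha x\le wp(x,y)$ and $\beta y\le w$. In the product-form model, $q(y)>0$. In the proportion-form model, $x$ and $y$ are positive and nondecreasing in $w$, and*

$$\alpha\frac{f(x)}{f'(x)}=\beta\frac{g(y)}{g'(y)}=wp(1-p). \tag{3}$$

**Lemma 2.** *The defender's best response is unique, and $\mathbf G(X,Y)$ has a unique NE. A feasible profile is the NE if and only if there are prices $\alpha\ge c$ and $\beta\ge\hat c$ such that:*

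- *each $(x_i,y_i)$ is the saddle point for $(w_i,\alpha,\beta)$;*
- *$\alpha=c$ unless $|\mathbf x|=X$, and $\beta=\hat c$ unless $|\mathbf y|=Y$.*

Suppose now that $Y_{\mathcal D}=\infty$, so that the defender responds on each target separately. Let $b_i(\xi)$ be his response to an attack $\xi$ on target $i$. The attacker's revenue and profit there are

$$r_i(\xi)=w_ip(\xi,b_i(\xi)),\qquad s_i(\xi)=r_i(\xi)-c\xi .$$

Let $(x_i(\alpha),y_i(\alpha))$ be the saddle point for $(w_i,\alpha,\hat c)$, and put $\pi_i(\alpha)=s_i(x_i(\alpha))$. Lemmas 1 and 2 give

$$\pi_i(\alpha)\ge(\alpha-c)\,x_i(\alpha)\ge0\qquad(\alpha\ge c), \tag{4}$$

$$\mathrm{CAP}=\sup\Big\{\sum_i\pi_i(\alpha):\ \alpha\ge c,\ |\mathbf x(\alpha)|\le X_{\mathcal A}\Big\}. \tag{5}$$

The leader's utility from an allocation $\boldsymbol\xi$ is $\sum_is_i(\xi_i)$. The next theorem shows that it suffices to compare these two sums without resource limits.

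**Theorem 1.** *Fix $N$, the efficiencies and $\Gamma\ge1$. Suppose that $\mathrm{LEAD}\le\Gamma\,\mathrm{CAP}$ for all weights and unit costs when $X_{\mathcal A}=Y_{\mathcal D}=\infty$. Then $\Gamma_N\le\Gamma$. Moreover, $\mathrm{LEAD}\le(\Gamma+1)\,\mathrm{CAP}$ for all $X_{\mathcal A}$ and $Y_{\mathcal D}$.*

The lemmas of Sections III and IV concern the case $X_{\mathcal A}=Y_{\mathcal D}=\infty$.

## III. Value of a Cap for the Product-form Model

The RID of [1] is the function $q'/q$. Let $h=-q'/q$, which is positive on $I$, and define

$$K=\sup\{h(y')/h(y):\ y\le y',\ \ y,y'\in I\}\in[1,\infty].$$

Then $K=1$ exactly when RID is nondecreasing, that is, when $q$ is log-convex. If RID is nonincreasing, then $K=\sup_I h/h(0)$.

### A. Nondecreasing RID

On a single target, a suitable price does as well as any commitment.

**Lemma 3.** *For every $i$ and $\xi\ge0$ there is $\alpha\ge c$ with $s_i(\xi)\le\pi_i(\alpha)$. In particular, $s_i(\xi)\le\mathrm{CAP}$.*

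Different targets need different prices. When $K=1$, the price chosen for one target earns at least as much on every more valuable target.

**Lemma 4.** *If $K=1$, then $\pi_1(\alpha)\ge\dots\ge\pi_N(\alpha)$ for every $\alpha\ge c$.*

**Theorem 2.** *In the product-form model:*

*(i) $\Gamma_N\ge H_N$ for every $f$ and $q$;*

*(ii) $\Gamma_N=H_N$ if RID is nondecreasing.*

**Remark 1.** Without a cap there is no guarantee at all. The proof of part (i) shows that $V(\infty)/\mathrm{LEAD}$ can be arbitrarily small, for every $f$ and $q$ and even for $N=1$. Under nondecreasing RID, committing to one number raises the guaranteed fraction from $0$ to $1/H_N$.

### B. General RID

When $K>1$, a stronger attack can provoke so much defence that the attacker's revenue falls, and the proof of Lemma 4 breaks down. We replace that lemma by an estimate valid for every RID.

**Lemma 5.** *For every $i$, $\xi\ge0$ and $\alpha\ge c$, at least one of the following holds:*

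*(a) $\pi_i(\alpha)\ge(\alpha-c)\xi$ and $\pi_i(\alpha)\ge(1-c/\alpha)\,r_i(\xi)/K$;*

*(b) $\pi_i(\alpha)\ge r_i(\xi)-\alpha\xi$.*

**Theorem 3.** *In the product-form model:*

*(i) $\Gamma_N\le\min\{N,\ 2K+5\log_2N+9\}$ for every $f$ and $q$;*

*(ii) $\Gamma_N\ge \dfrac{N}{1+(N-1)/K}$ if RID is nonincreasing.*

*Consequently, $\Gamma_N=N$ if RID is nonincreasing and unbounded. For every monotone RID, $\Gamma_N=\Theta(\min\{N,K+\log N\})$ with absolute constants.*

**Remark 2.** The terms $K$ and $\log N$ add rather than multiply. In the proof, $K$ is charged only to targets where the leader's profit is at least twice his spending. All other targets together contribute $O(1+\log N)\cdot\mathrm{CAP}$, whatever the RID.

**Example 1.** The three defences examined in [1] fall into the cases that we solve exactly. The values below hold for every admissible $f$.

| Defence | $q(y)$ | $h(y)$ | $K$ | $\Gamma_N$ |
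|---|---|---|---|---|
| InvG | $1/(1+\theta y)$ | $\theta/(1+\theta y)$ | $1$ | $H_N$ |
| ExpG | $e^{-\theta y}$ | $\theta$ | $1$ | $H_N$ |
| QuadG | $\max\{1-\theta y,0\}^2$ | $2\theta/(1-\theta y)$ | $\infty$ | $N$ |

Against QuadG, the best cap may earn hardly more than the leader earns on a single target.

**Example 2.** Some additive term is necessary in Theorem 1. Take $f(x)=1-e^{-x}$, $q(y)=e^{-y}$ and $(w_1,w_2)=(T^2,T)$ with $T>2$. Let $c=1$, $\hat c=\tau<1$, $X_{\mathcal A}=\ln(1+\tau/T)$ and $Y_{\mathcal D}=\infty$.

The first-order conditions give $x_1(T)=X_{\mathcal A}$. Target 2 is attacked exactly when $\alpha<T$, so it is never attacked at a price allowed in (5). The revenue on a target is at most $\hat c/h=\tau$. Hence $\mathrm{CAP}\le\tau$.

A leader can spend $f^{-1}(\tau/T^2)$ on target 1 and the remainder on target 2. Neither target is then defended, and he earns $\tau(2-2/T-o(1))$ as $\tau\to0$. As $T$ grows, the resulting lower bound on the ratio approaches $2>H_2$.

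## IV. Value of a Cap for the Proportion-form Model

In this model the profits are always ordered by weight.

**Lemma 6.** *For every $\alpha\ge c$, $\pi_1(\alpha)\ge\dots\ge\pi_N(\alpha)$.*

There is a new obstacle, however. A strong leader may spend *more* than at the NE in order to discourage the defender, and no cap can imitate that. Lemma 3 therefore fails. We show that the useful prices lie in $[c,2c]$, and that a target where overspending pays performs well at *all* of these prices.

**Lemma 7.** *For every $i$ and $\xi\ge0$, at least one of the following holds:*

*(U) $s_i(\xi)\le\pi_i(\alpha)$ for some $\alpha\in[c,2c]$;*

*(O) $s_i(\xi)\le\frac32\pi_i(\alpha)$ for all $\alpha\in[c,2c]$, and $s_i(\xi)\le\frac{32}{27}\pi_i(c)$.*

Since $H_2=3/2$, overspending does not raise the worst case once there are two targets.

**Theorem 4.** *In the proportion-form model,*

$$\sup_{f,g}\Gamma_N=\begin{cases}32/27,&N=1,\\ H_N,&N\ge2.\end{cases}$$

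**Example 3.** Take $f(x)=x$, $g(y)=y$, $w_1=c=1$ and $\hat c=3$, with no resource limits. The NE attack is $3/16$. On $[0,1/3]$ the profit is $s_1(\xi)=\sqrt{3\xi}-\xi$, which is increasing, and at $\xi=1/3$ the defender gives up. Hence $\mathrm{CAP}=9/16$ and $\mathrm{LEAD}=2/3$, and their ratio is $32/27$.

**Remark 3.** The proportion-form model is symmetric in the players. Theorem 4 therefore also covers a defender who caps his own budget. His utility is then measured as the retained value $W+U_{\mathcal D}$, and a target on which nobody spends goes to the follower.

## V. Related Work

The closest work is [1], which supplies the game, RID, and the observation that more resources can hurt (its Remark 3 and Example 5). Its Lemmas 3 and 6 order the *allocations* across targets. Our Lemmas 4 and 6 use those orderings to compare *profits*. That paper does not optimize the limit or compare it with leadership.

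Commitment in a single contest is well understood. Dixit [2] showed that a favourite wants to overcommit and an underdog to undercommit. Baik and Shogren [3] and Leininger [4] studied endogenous timing, and Linster [5] solved the sequential lottery contest that underlies Example 3.

For several targets, Korzhyk et al. [6] compare Stackelberg and Nash strategies in security games. Liu et al. [7] compute the optimal full commitment in a lottery Blotto game with player-specific values, and show that its advantage over the NE can be unbounded. Paarporn et al. [8] study precommitments to individual battlefields in General Lotto games. Dighe et al. [9] study deterrence when defensive allocations are kept secret. Other forms of partial commitment appear in [10], [11]. We know of no earlier worst-case comparison between a cap on the total and full commitment in this game.

Through (5), our question resembles the comparison of uniform and discriminatory pricing. The harmonic summation in Theorems 2 and 4, and the weights $1+\varepsilon/i$ in their lower bounds, adapt the standard single-price argument; see Goldberg et al. [12]. Grouping targets by dyadic margins is also a standard device. Malueg and Snyder [13] bound the gain from discrimination by the number of markets. Gallego and Berbeglia [14] bound it by one plus the logarithm of the spread of the optimal prices. That spread is unbounded here, and our logarithmic bounds depend only on $N$ and, in Theorem 3, on $K$. Log-convex breach probabilities also underlie Lelarge's $1/e$ bound on security investment [15].

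## VI. Conclusion

We measured how much of a leader's utility is secured by a freely chosen cap on total spending. The guaranteed fraction is exactly $1/H_N$ in the product-form model with nondecreasing RID. It is also $1/H_N$ over the class of proportion-form games with $N\ge2$. It falls to $1/N$ in the product-form model when RID decreases without bound.

Three matters remain open. For nonincreasing RID with $1<K<\infty$, we determine $\Gamma_N$ only up to a constant factor. For non-monotone RID, the general bounds of Theorems 2(i) and 3(i) need not match. When the attacker's exogenous limit may bind, the worst ratio lies in $[\Gamma_N,\Gamma_N+1]$, and we do not know its exact value.

---

# Supplement: Proofs of Lemmas and Theorems

We use three elementary facts throughout.

**(F1)** Let $F=f/f'$. Concavity gives $F(x)\ge x$. For $0<x<x'$ it also gives

$$F(x')-F(x)\ge\frac{f(x')-f(x)}{f'(x')}\ge x'-x.$$

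Hence $\alpha F(x)-cx$ is nondecreasing in $x$ whenever $\alpha\ge c$.

**(F2)** At any positive price, the defender minimizes a continuous, convex and coercive function of $\mathbf y$. A minimizer has $y_i=0$ whenever $x_i=0$. In the product-form model it also has $q(y_i)>0$, because $q'$ vanishes wherever $q$ does, so a small reduction of $y_i$ would otherwise pay. Strict convexity in the remaining coordinates makes the minimizer unique.

The attacker's objective is strictly concave if all $q(y_i)>0$ in the product-form model, or if all $y_i>0$ in the proportion-form model.

**(F3)** If $Y_{\mathcal D}=\infty$ and $b_i(\xi)\ge y_i(c)$, then $s_i(\xi)\le w_ip(\xi,y_i(c))-c\xi\le\pi_i(c)$.

### Proof of Lemma 1

Write $\Phi_\alpha(x,y)=wp(x,y)-\alpha x+\beta y$. Comparing a best response with zero spending gives $\alpha x\le wp$ and $\beta y\le w$.

*Product-form.* All best responses lie in $[0,w/\alpha]\times[0,w/\beta]$. There $\Phi_\alpha$ is continuous and concave-convex, so a saddle point exists. Saddle points are interchangeable, so (F2) gives uniqueness and $q(y)>0$. Continuity follows from uniqueness, local boundedness and the continuity of $\Phi$.

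*Proportion-form.* For $x,y>0$, the first-order conditions are (3). Both $f/f'$ and $g/g'$ are continuous increasing bijections of $(0,\infty)$. Thus the equations $\alpha f/f'=\beta g/g'=u$ define $x$ and $y$ as continuous functions of $(u,\alpha,\beta)$, increasing in $u$. Since $1/(p(1-p))=2+f/g+g/f$, the remaining equation $u=wp(1-p)$ reads

$$w=2u+\beta\frac{f(x)}{g'(y)}+\alpha\frac{g(y)}{f'(x)}.$$

The right side is jointly continuous and increases strictly from $0$ to $\infty$ with $u$. So there is one solution, which is continuous in the parameters and increasing in $w$. It is a saddle point by concavity and convexity. Interchangeability and (F2) exclude any other.

*Monotonicity in $\alpha$.* Let $(x,y)$ and $(x',y')$ correspond to $\alpha<\alpha'$. The saddle inequalities give $\Phi_\alpha(x,y')\ge\Phi_\alpha(x',y)$ and $\Phi_{\alpha'}(x',y)\ge\Phi_{\alpha'}(x,y')$. Adding them yields $(\alpha'-\alpha)(x-x')\ge0$. ∎

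### Proof of Lemma 2

The first claim is (F2). Suppose that a feasible profile has prices as stated. Then $\mathbf x$ maximizes $L(\cdot,\mathbf y)-\alpha|\cdot|$, and $(\alpha-c)|\mathbf x'|\le(\alpha-c)|\mathbf x|$ for every feasible $\mathbf x'$. So $\mathbf x$ is a best response. The same argument applies to $\mathbf y$.

To find such prices, consider the rectangle $[c,c+W/X]\times[\hat c,\hat c+W/Y]$. Send $(\alpha,\beta)$ to the projection of $(\alpha+|\mathbf x|-X,\ \beta+|\mathbf y|-Y)$ onto the rectangle, where $\mathbf x,\mathbf y$ come from Lemma 1. An infinite limit simply fixes the corresponding price at the unit cost. Brouwer's theorem gives a fixed point.

If $X<\infty$, the fixed point cannot have $\alpha=c+W/X$, since then $|\mathbf x|\le W/\alpha<X$. Therefore $|\mathbf x|\le X$, with equality if $\alpha>c$. The same holds for $\beta$.

Finally, the equilibria are the saddle points of $L-c|\mathbf x|+\hat c|\mathbf y|$, so they are interchangeable. By (F2), the one we constructed is the only one. ∎

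### Proof of Theorem 1

*Step 1: $X_{\mathcal A}<\infty$ and $Y_{\mathcal D}=\infty$.* Let $\bar\alpha$ be the attacker's price at the NE of $\mathbf G(X_{\mathcal A},\infty)$. For $|\boldsymbol\xi|\le X_{\mathcal A}$,

$$\sum_is_i(\xi_i)\le\sum_i\big(r_i(\xi_i)-\bar\alpha\xi_i\big)+(\bar\alpha-c)X_{\mathcal A}.$$

The last term equals $(\bar\alpha-c)|\mathbf x(\bar\alpha)|$, which is at most $\mathrm{CAP}$ by (4).

The functions $r_i$ and $x_i(\cdot)$ do not depend on $c$. The hypothesis, applied with unit cost $\bar\alpha$, bounds the sum on the right by

$$\Gamma\sup_{\alpha\ge\bar\alpha}\sum_i\big(r_i(x_i(\alpha))-\bar\alpha x_i(\alpha)\big)\le\Gamma\sup_{\alpha\ge\bar\alpha}\sum_i\pi_i(\alpha)\le\Gamma\,\mathrm{CAP}.$$

The last step uses (5) and $|\mathbf x(\alpha)|\le|\mathbf x(\bar\alpha)|\le X_{\mathcal A}$. Thus $\mathrm{LEAD}\le(\Gamma+1)\mathrm{CAP}$.

*Step 2: $Y_{\mathcal D}<\infty$.* Here $X_{\mathcal A}$ is arbitrary. A superscript $\infty$ refers to the same game without the defender's limit. Directly from (1), if $\mathbf y$ is a best response to $\mathbf x$, then

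$$|\mathbf y'|\le|\mathbf y|\quad\Longrightarrow\quad U_{\mathcal A}(\mathbf x,\mathbf y)\le U_{\mathcal A}(\mathbf x,\mathbf y'). \tag{6}$$

We first show that $\mathrm{CAP}\ge\mathrm{CAP}^\infty$. Let $(\mathbf x^0,\mathbf y^0)$ and $(\mathbf x,\mathbf y)$ be the equilibria of $\mathbf G(X,\infty)$ and $\mathbf G(X,Y_{\mathcal D})$. If $|\mathbf y^0|\le Y_{\mathcal D}$, they coincide. Otherwise $|\mathbf y|<|\mathbf y^0|$, and (6) gives

$$U_{\mathcal A}(\mathbf x^0,\mathbf y^0)\le U_{\mathcal A}(\mathbf x^0,\mathbf y)\le U_{\mathcal A}(\mathbf x,\mathbf y).$$

We next show that $\mathrm{LEAD}\le\max\{\mathrm{CAP},\mathrm{LEAD}^\infty\}$. Let $\boldsymbol\xi$ be a feasible allocation and $\mathbf y=\mathrm{BR}(\boldsymbol\xi)$. If $|\mathbf y|<Y_{\mathcal D}$, convexity makes $\mathbf y$ the best response without the limit as well, so the leader earns at most $\mathrm{LEAD}^\infty$. If $|\mathbf y|=Y_{\mathcal D}$, let $(\bar{\mathbf x},\bar{\mathbf y})$ be the NE of $\mathbf G(X_{\mathcal A},Y_{\mathcal D})$. Then (6) gives

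$$U_{\mathcal A}(\boldsymbol\xi,\mathbf y)\le U_{\mathcal A}(\boldsymbol\xi,\bar{\mathbf y})\le V(X_{\mathcal A})\le\mathrm{CAP}.$$

So any bound $\mathrm{LEAD}^\infty\le\Gamma'\,\mathrm{CAP}^\infty$ with $\Gamma'\ge1$ carries over to finite $Y_{\mathcal D}$. This proves both claims. ∎

From now on $X_{\mathcal A}=Y_{\mathcal D}=\infty$. By Theorem 1, this suffices for all upper bounds on $\Gamma_N$.

### Proof of Lemma 3

We first describe the defender's response in the product-form model. Let $\eta(z)$ minimize $zq(y)+\hat cy$, and put $R(z)=zq(\eta(z))$. Then

$$b_i(\xi)=\eta(w_if(\xi)),\qquad r_i(\xi)=R(w_if(\xi)).$$

Let $z_0=\hat c/h(0)$. For $z\le z_0$ we have $\eta(z)=0$ and $R(z)=z$. For $z>z_0$ we have $-zq'(\eta(z))=\hat c$, and so $R(z)=\hat c/h(\eta(z))$. Hence $\eta$ is nondecreasing, and

$$R(z)\le\frac{\hat c}{h(\eta(z))},\qquad R(z')\ge \frac{R(z)}{K}\quad\text{for }z'\ge z. \tag{7}$$

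We now prove the lemma. The case $\xi=0$ follows from (4). The function $x_i(\alpha)$ is continuous and tends to $0$ as $\alpha\to\infty$, so every $\xi\in(0,x_i(c)]$ equals $x_i(\alpha)$ for some $\alpha\ge c$. If $\xi>x_i(c)$, then $b_i(\xi)\ge y_i(c)$ and (F3) applies. The final claim follows from (4) and (5). ∎

### Proof of Lemma 4

Fix $\alpha\ge c$ and $i<k$, and omit the argument $\alpha$. By (4), we may assume $x_k>0$.

Suppose that $x_i<x_k$. The attacker's first-order conditions give

$$w_iq(y_i)f'(x_i)\le\alpha=w_kq(y_k)f'(x_k),$$

so $w_iq(y_i)<w_kq(y_k)$. Since $f(x_i)<f(x_k)$, it follows that $r_i(x_i)<r_k(x_k)$. Since $w_i\ge w_k$, it also follows that $y_i>y_k$, and hence $w_if(x_i)>w_kf(x_k)$. But then (7) with $K=1$ gives $r_i(x_i)\ge r_k(x_k)$, a contradiction.

Thus $x_i\ge x_k>0$. On an attacked target $j$, the first-order condition gives $\pi_j=\alpha F(x_j)-cx_j$. The claim follows from (F1). ∎

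### Proof of Theorem 2

*Upper bound in (ii).* Fix $\boldsymbol\xi$. By Lemma 3, choose $\alpha_k\ge c$ with $s_k(\xi_k)\le\pi_k(\alpha_k)$. By (4), (5) and Lemma 4,

$$\mathrm{CAP}\ge\sum_{i\le k}\pi_i(\alpha_k)\ge k\,s_k(\xi_k).$$

Dividing by $k$ and summing gives $\mathrm{LEAD}\le H_N\,\mathrm{CAP}$.

*Part (i).* Take $c=f'(0)$, fix weights $w_i>1$, and let $\hat c\to0$. Below, $o(1)$ refers to this limit and is uniform in $\alpha\ge c$.

Let the leader choose $\xi_i$ with $w_if(\xi_i)=z_0$. No target is defended, and $c\xi_i=(1+o(1))z_0/w_i$. Hence

$$\mathrm{LEAD}\ge z_0\Big(\sum_i(1-1/w_i)-o(1)\Big). \tag{8}$$

Now fix a price $\alpha\ge c$, and write $r_i$ for $r_i(x_i(\alpha))$. Unattacked targets yield nothing. On an attacked target,

$$w_iq(y_i)=\alpha/f'(x_i)\ge\alpha/c\ge1.$$

So $y_i$ lies in the compact interval $J=\{y:q(y)\ge1/w_1\}\subset I$. Put $M=h(0)/\min_Jh$. By (7), $f(x_i)\le r_i\le Mz_0$, so $x_i\to0$ uniformly. If $k$ is the largest attacked index, then for every attacked $i$,

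$$w_iq(y_i)=(1+o(1))\,\alpha/c,\qquad \alpha/c\le w_k. \tag{9}$$

Concavity gives $cx_i\ge f(x_i)=r_i/(w_iq(y_i))$. Therefore

$$\pi_i(\alpha)\le r_i\big(1-c/\alpha+o(1)\big)\le Mz_0\big(\alpha/c-1+o(1)\big). \tag{10}$$

Choose $w_i=1+\varepsilon/i$. At most $k$ targets are attacked, and $\alpha/c-1\le\varepsilon/k$. Thus $\mathrm{CAP}\le Mz_0(\varepsilon+o(1))$. Together with (8), this gives

$$\Gamma_N\ge \frac{H_N}{(1+\varepsilon)M}.$$

As $\varepsilon\to0$, the interval $J$ shrinks to $\{0\}$ and $M\to1$. This proves (i).

At $\alpha=c$, (10) gives $V(\infty)=o(z_0)$, which is the claim of Remark 1. ∎

### Proof of Lemma 5

Let $x=x_i(\alpha)$. Suppose that $x\ge\xi$. The first inequality in (a) follows from (4). Since $\alpha x\le r_i(x)$, we have $\pi_i(\alpha)\ge(1-c/\alpha)r_i(x)$, and (7) gives the second.

Suppose instead that $x<\xi$. Then $y_i(\alpha)\le b_i(\xi)$. The attacker's optimality at price $\alpha$ gives

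$$\pi_i(\alpha)\ge r_i(x)-\alpha x\ge w_if(\xi)q(y_i(\alpha))-\alpha\xi\ge r_i(\xi)-\alpha\xi .$$

This is (b). ∎

### Proof of Theorem 3

*Part (i).* Lemma 3 gives $\mathrm{LEAD}\le N\,\mathrm{CAP}$. For the other bound, assume $K<\infty$ and fix $\boldsymbol\xi$. Write $s_k=s_k(\xi_k)$ and $r_k=r_k(\xi_k)$. We only need to count targets with $s_k>0$. For these, define the *margin* $\mu_k=s_k/(c\xi_k)$, so that $r_k=(1+\mu_k)c\xi_k$. We divide them into three groups.

*Step 1: $\mu_k\ge2$.* Use the price $2c$. In case (a) of Lemma 5, $\pi_k(2c)\ge r_k/(2K)$. In case (b), $\pi_k(2c)\ge s_k-c\xi_k\ge s_k/2$. Either way $s_k\le2K\pi_k(2c)$. This group contributes at most $2K\cdot\mathrm{CAP}$.

*Step 2: $1/N<\mu_k<2$.* For $m>0$, Lemma 5 gives

$$\pi_k(c(1+m))\ge c\xi_k\min\{m,\ \mu_k-m\}.$$

If $\mu_k\in[2^{-j},2^{1-j})$ and $m=\frac23\,2^{-j}$, the right side is at least $s_k/3$. So the targets in each such interval contribute at most $3\,\mathrm{CAP}$. The intervals with $0\le j\le\lceil\log_2N\rceil$ cover the group. Its total contribution is at most $3(\log_2N+2)\,\mathrm{CAP}$.

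*Step 3: $\mu_k\le1/N$.* Let $\alpha=c(1+\mu_k/2)$. For each $i\le k$, choose $\zeta_i\le\xi_k$ with $w_if(\zeta_i)=w_kf(\xi_k)$. Then $r_i(\zeta_i)=r_k$, and

$$r_i(\zeta_i)-\alpha\zeta_i\ge r_k-\alpha\xi_k=\tfrac12\mu_kc\xi_k\ge\tfrac12\mu_kc\zeta_i .$$

Both cases of Lemma 5 therefore give $\pi_i(\alpha)\ge\frac12\mu_kc\zeta_i$. By Lemma 3, $c\zeta_i=r_k-s_i(\zeta_i)\ge r_k-\mathrm{CAP}$. Summing over $i\le k$ yields

$$\mathrm{CAP}\ge\tfrac k2\,\mu_k(r_k-\mathrm{CAP}).$$

Hence

$$s_k\le\mu_kr_k\le\Big(\frac2k+\mu_k\Big)\mathrm{CAP}\le\Big(\frac2k+\frac1N\Big)\mathrm{CAP}.$$

This group contributes at most $(2H_N+1)\,\mathrm{CAP}$.

Adding the three groups and using $H_N\le1+\log_2N$ proves (i).

*Part (ii).* Now $h$ is nondecreasing. Use the construction from the proof of Theorem 2(i), with $w_i=T^{N+1-i}$ and $T>2$. By (8),

$$\mathrm{LEAD}\ge z_0\big(N(1-1/T)-o(1)\big).$$

Define $y_T$ by $q(y_T)=2/T$. At any price, let $k$ be the largest attacked index. By (7), target $k$ yields at most $z_0$. For an attacked $i<k$ and small $\hat c$, (9) gives $q(y_i)\le2w_k/w_i\le2/T$. So $y_i\ge y_T$, and target $i$ yields at most $\hat c/h(y_T)$. Therefore

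$$\mathrm{CAP}\le z_0\Big(1+(N-1)\frac{h(0)}{h(y_T)}\Big).$$

Let $\hat c\to0$ and then $T\to\infty$. Since $h(y_T)/h(0)\to K$, part (ii) follows.

For $K=\infty$, parts (i) and (ii) give $\Gamma_N=N$. In general, the bound in (ii) is at least $\frac12\min\{N,K\}$. Together with part (i) and Theorem 2, this gives the stated order for every monotone RID. ∎

### Proof of Lemma 6

By (3) with $\beta=\hat c$, we have $wp(1-p)=\alpha F(x)$. Multiplying the defender's condition by $p/(1-p)=f/g$ gives $wp^2=\hat cf(x)/g'(y)$. The profit is thus

$$wp-cx=\hat c\,\frac{f(x)}{g'(y)}+\big(\alpha F(x)-cx\big).$$

By Lemma 1, $x$ and $y$ are nondecreasing in $w$. So is the first term, because $g$ is concave, and so is the second, by (F1). ∎

### Proof of Lemma 7

Drop the index of the target. The case $\xi=0$ satisfies (U), so let $\xi>0$. For a price $\alpha\in[c,2c]$, write

$$x=x(\alpha),\quad y=y(\alpha),\quad p=p(x,y),\quad t=\frac{f(\xi)}{f(x)},\quad p^*=p(\xi,b(\xi)).$$

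Concavity of $f$ and (3) give

$$\alpha(\xi-x)\ge wp(1-p)(t-1),\qquad \alpha x\le wp(1-p). \tag{11}$$

We also have

$$p^*\le\frac{pt}{pt+1-p}\ \ \text{ if } b(\xi)\ge y,\qquad\quad p^*\le p\sqrt t\ \ \text{ if } b(\xi)<y. \tag{12}$$

The first bound holds because $p^*\le p(\xi,y)$. For the second, the defender's first-order conditions give $w(p^*)^2g'(b(\xi))\le\hat cf(\xi)$ and $wp^2g'(y)=\hat cf(x)$, where $g'(0)$ denotes the right derivative. The bound follows from $g'(b(\xi))\ge g'(y)$.

*Step 1: $\xi\le x(c)$.* If $\xi\ge x(2c)$, then $\xi=x(\alpha)$ for some $\alpha\in[c,2c]$, and (U) holds. Otherwise take $\alpha=2c$, so that $t<1$. The two bounds in (12) give, respectively,

$$p-p^*\ge p(1-p)(1-t)\qquad\text{or}\qquad p-p^*\ge p(1-\sqrt t)\ge\tfrac12p(1-t).$$

By (11), $c(x-\xi)\le\frac12wp(1-p)(1-t)$. In both cases $w(p-p^*)\ge c(x-\xi)$. So $s(\xi)\le\pi(2c)$, and (U) holds.

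It remains to treat $\xi>x(c)$ with $s(\xi)>\pi(c)$. We prove (O) in this case.

*Step 2: A bound on the ratio.* Fix $\alpha\in[c,2c]$, and put $\lambda=c/\alpha\in[\frac12,1]$ and $a=\lambda(1-p)$. Note that $t>1$. By (11),

$$s(\xi)-\pi(\alpha)\le w\big(p^*-p-pa(t-1)\big),\qquad \pi(\alpha)\ge wp(1-a)>0 .$$

Hence

$$\frac{s(\xi)}{\pi(\alpha)}\le\max\{1,Q\},\qquad Q=\frac{p^*-pat}{p(1-a)}.$$

*Step 3: $b(\xi)<y$.* Put $v=p^*/p$. If $v\le1$, then $Q\le1$. If $v>1$, then (12) gives $t\ge v^2$, and so

$$Q\le\frac{v-av^2}{1-a}=v^2-\frac{v^2-v}{1-a}. \tag{13}$$

The right side decreases in $a$. At $a=\frac12$ it equals $2v-v^2\le1$, so $Q\le1$ whenever $a\ge\frac12$.

Since $p^*\le1$, we have $p\le1/v$, and therefore $a\ge\lambda(1-1/v)$. Substituting $a=\frac12(1-1/v)$ in (13) gives

$$Q\le\frac{v^2(3-v)}{v+1}\le\frac32 .$$

For $v\le2$, the last inequality follows from $v(3-v)\le\frac94$. For $v\ge2$, it follows from $v^2(3-v)\le4$.

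When $\alpha=c$ we may substitute $a=1-1/v$ instead, which gives $Q\le v^2(2-v)\le\frac{32}{27}$.

By (F3) and $s(\xi)>\pi(c)$, we have $b(\xi)<y(c)$. So this step applies at $\alpha=c$, and it yields $s(\xi)\le\frac{32}{27}\pi(c)$. At that price $Q>1$, which forces $a<\frac12$. Writing $p_c=p(x(c),y(c))$, we obtain

$$1-p_c<\tfrac12. \tag{14}$$

*Step 4: $b(\xi)\ge y$.* Now $y\le b(\xi)<y(c)$ and $x\le x(c)$. By (3), $w(1-p)^2=\alpha g(y)/f'(x)$. Put $d=\sqrt\lambda\,(1-p)$. Then (14) gives

$$d^2=\frac{c\,g(y)}{wf'(x)}\le\frac{c\,g(y(c))}{wf'(x(c))}=(1-p_c)^2<\frac14 .$$

Let $u=pt/(1-p)$. By (12) and the inequality of arithmetic and geometric means, the numerator of $Q$ satisfies

$$p^*-pat\le\frac u{1+u}-d^2u=1+d^2-\Big(\frac1{1+u}+d^2(1+u)\Big)\le(1-d)^2 .$$

The denominator is

$$p(1-a)=\Big(1-\frac d{\sqrt\lambda}\Big)\big(1-d\sqrt\lambda\big)=(1-d)^2-d\Big(\sqrt\lambda+\frac1{\sqrt\lambda}-2\Big).$$

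The last bracket is at most $3/\sqrt2-2<\frac18$. Also $d\le2(1-d)^2$, because $d<\frac12$. So the denominator is at least $\frac34(1-d)^2$, and $Q\le\frac43$.

Steps 3 and 4 together prove (O). ∎

### Proof of Theorem 4

For $N=1$, Lemma 7 gives the upper bound and Example 3 attains it. Let $N\ge2$.

*Upper bound.* Fix $\boldsymbol\xi$. Let $S$ be the set of targets that satisfy (U), and let $A=\sum_{i\notin S}s_i(\xi_i)$. Every target outside $S$ satisfies (O) and has positive profit. Hence $0\le\frac23A\le\mathrm{CAP}$.

Let $k$ be the $j$-th smallest index in $S$, and let $\alpha_k\in[c,2c]$ be its price from (U). Lemma 6 and (O) give

$$\mathrm{CAP}\ge\sum_i\pi_i(\alpha_k)\ge\tfrac23A+j\,s_k(\xi_k).$$

Summing over $S$ and using $H_N\ge\frac32$, we obtain

$$\sum_is_i(\xi_i)\le A+H_N\big(\mathrm{CAP}-\tfrac23A\big)\le H_N\,\mathrm{CAP}.$$

*Lower bound.* Fix $\varepsilon,\kappa\in(0,1)$. For $\tau\in(0,1)$, take

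$$f(x)=x,\quad g(y)=y+1-e^{-y/\tau},\quad c=1,\quad\hat c=\tau,\quad w_i=1+\varepsilon/i .$$

We let $\tau\to0$. As before, $o(1)$ is uniform in the price.

Let the leader choose $\xi_i=\kappa\tau/w_i$, and let $b=b_i(\xi_i)$. If $g(b)>1$, the defender's first-order condition gives $g'(b)=(\xi_i+g(b))^2/\kappa>1/\kappa$. Since $g'(b)=1+e^{-b/\tau}/\tau$, this implies

$$b<\tau\ln\frac{\kappa}{\tau(1-\kappa)}=o(1).$$

So $g(b)\le1+o(1)$ in every case. It follows that $s_i(\xi_i)\ge\kappa\tau(1-1/w_i-o(1))$, and

$$\mathrm{LEAD}\ge\kappa\tau\Big(\frac{\varepsilon H_N}{1+\varepsilon}-o(1)\Big).$$

Now fix a price $\alpha\ge1$. By (3),

$$\alpha x_i=\tau\frac{g(y_i)}{g'(y_i)},\qquad \alpha g(y_i)=w_i(1-p_i)^2\le w_i,$$

where $p_i=p(x_i,y_i)$. Since $g'\ge1$, these give $x_i\le(1+\varepsilon)\tau$. The profit formula in the proof of Lemma 6 gives

$$\pi_i(\alpha)\le(\tau+\alpha-1)\,x_i\le\alpha x_i .$$

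If $w_i\le(1-\sqrt\tau)\alpha$, then $g(y_i)\le1-\sqrt\tau$. Hence $e^{-y_i/\tau}\ge\sqrt\tau$ and $g'(y_i)\ge\tau^{-1/2}$, so $\pi_i(\alpha)\le\alpha x_i\le\tau^{3/2}$.

The remaining targets, if there are any, are the first $k$ for some $k$. Then $\alpha<w_k/(1-\sqrt\tau)=1+\varepsilon/k+o(1)$. Each of them yields at most $(1+\varepsilon)\tau(\varepsilon/k+o(1))$. Therefore

$$\mathrm{CAP}\le(1+\varepsilon)\,\tau\,(\varepsilon+o(1)).$$

Letting $\tau\to0$ gives $\sup_{f,g}\Gamma_N\ge\kappa H_N/(1+\varepsilon)^2$. Finally, let $\kappa\to1$ and $\varepsilon\to0$. ∎
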